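# On the Cut Locus of a Complete Hilbert Manifold

Claude

*Autonomous unpublished manuscript*

In a connected complete riemannian Hilbert manifold, the points joined to a given point by a unique minimal geodesic are known to form a residual set. We prove that, if the metric is $C^2$, this set contains an open dense subset on which the exponential map has a $C^1$ inverse: the cut locus is closed and nowhere dense. For a $C^{1,1}$ metric, the points reached by no geodesic at all can be dense in an open set. For $C^\infty$ metrics, we show further that the cut time is locally semiconcave where it is finite, and that the exponential map is a covering away from the closure of the conjugate locus. A conjecture of Ekeland on almost geodesics is proved off the cut locus; on the cut locus it holds for some choice of almost geodesics, but can fail for others.

## 1. A General Result

Let $M$ be a connected smooth manifold modelled on a real Hilbert space, with a riemannian metric of class $C^k$, $2\le k\le\infty$, which defines the topology of each tangent space. We assume that the distance $d$ defines the topology of $M$ and is complete. No curvature bound is required.

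Let $N$ be a nonempty closed $C^k$ submanifold, for instance a point, and put $\rho=d(\cdot,N)$. A *segment* is a unit-speed geodesic $\gamma:[0,L]\to M$ such that $\rho(\gamma(t))=t$ for all $t$.

A point need not be the end of any segment [13]. When $N=\{p\}$, it need not even lie on a geodesic from $p$ [2]. The variational principle supplies almost geodesics [9, Theorem 6.3], and Ekeland later showed that a residual set of points is joined to $p$ by a unique minimal geodesic [10]. Can the remaining points be dense in some open set, as exceptional points often are in theorems of Baire type? They cannot. Set

$$U=\{\gamma(t)\mid \gamma:[0,L]\to M \text{ is a segment},\ 0<t<L\}.$$

THEOREM 1.1. *The set $U$ is open and dense in $M\setminus N$, and $\rho$ is $C^k$ on $U$. Moreover, $U$ is the interior of the set of points of $M\setminus N$ where $\rho$ is Fréchet-differentiable. Every $q\in U$ is the end of exactly one segment, whose final velocity is $\operatorname{grad}\rho(q)$.*

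Density is obtained by the argument of [10], which we recall in Lemma 1.3. The new point is openness. If a segment can be prolonged, its competitors must turn a corner, and the cost of a corner is quadratic in its size. A minimum with quadratic growth is stable under $C^2$ perturbations, without any compactness.

We use the standard local theory [15]. The geodesic flow is $C^{k-1}$ and defined for all time. Every point has a *normal neighbourhood* $W$, with the following property: for some $r_0>0$ and all $x\in W$, the map $\exp_x$ is a diffeomorphism from the ball of radius $r_0$ onto $B(x,r_0)\supset W$. Its inverse $\log_x y$ is $C^{k-1}$ on $W\times W$, and

$$d(x,y)=|\log_x y|,\qquad \operatorname{grad}_x d(x,y)^2=-2\log_x y. \tag{1.1}$$

Thus $d^2$ is $C^k$ on $W\times W$. We shrink $W$ so that the maps $\log_x|_W$ are uniformly bi-Lipschitz, and so that, in a chart, the Christoffel symbols and the first two derivatives of $d^2$ are bounded. These bounds need only continuity at the centre of $W$.

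LEMMA 1.2. *For every $o\in M$ there are $r,\kappa>0$ such that, for all $x,y,y'\in B(o,r)$,*

$$2d(x,y)^2+2d(x,y')^2-d(y,y')^2\ \ge\ \kappa\,|\log_x y+\log_x y'|^2. \tag{1.2}$$

*Proof.* Take $B(o,5r)$ inside a normal neighbourhood. Regard the left side of (1.2) as a function $G$ of $x$. By the triangle inequality, $G\ge0$ on $M$. With $\xi=\log_x y+\log_x y'$, formula (1.1) and Taylor's formula give

$$0\le G(\exp_x s\xi)\le G(x)-4s|\xi|^2+Cs^2|\xi|^2,\qquad 0\le s\le1,$$

where $C\ge2$ does not depend on the three points. Take $s=2/C$. ∎

By a finite covering, these constants and the bi-Lipschitz constants of $\log_x$ may be taken uniform when $o$ ranges over a compact set.

LEMMA 1.3. *Suppose that $q\notin N$ and that $\zeta\in T_qM$ is a subgradient of $\rho$, that is,*

$$\rho(\exp_q\xi)\ge\rho(q)+\langle\zeta,\xi\rangle-o(|\xi|). \tag{1.3}$$

*Then $|\zeta|=1$, and some segment ends at $q$ with velocity $\zeta$.*

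*Proof.* Since $\rho$ is 1-Lipschitz, $|\zeta|\le1$. Fix a small $\delta>0$. Almost shortest paths from $q$ to $N$ provide unit vectors $v_j$ with $\rho(\exp_q\delta v_j)\to\rho(q)-\delta$. It follows that

$$\rho(\exp_q sv_j)\to\rho(q)-s,\qquad 0\le s\le\delta.$$

Insert this in (1.3), and let $j\to\infty$, then $s\to0$. We obtain $\limsup\langle\zeta,v_j\rangle\le-1$. Hence $|\zeta|=1$ and $v_j\to-\zeta$. The geodesic $\sigma(s)=\exp_q(-s\zeta)$ therefore satisfies

$$\rho(\sigma(s))=\rho(q)-s \tag{1.4}$$

on $[0,\delta]$.

Let $[0,s_1]$ be the largest interval on which (1.4) holds, and suppose $s_1<\rho(q)$. Put $x=\sigma(s_1)$ and $x'=\sigma(s_1-\eta)$, with $\eta>0$ small. Then $\rho\ge\rho(x')-d(\cdot,x')$, with equality at $x$. So $-\dot\sigma(s_1)$ is a subgradient at $x$, and the first part of the proof extends (1.4) beyond $s_1$, a contradiction. Thus $s_1=\rho(q)$, and $\sigma$ run backwards is the required segment. ∎

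LEMMA 1.4. *Let $q\notin N$. If $d(q,y_j)\to\delta>0$ and $\rho(y_j)\to\rho(q)+\delta$, then $q\in U$.*

*Proof.* Moving $y_j$ back along an almost shortest path from $q$, we may take $\delta$ as small as we wish. Choose $z_i$ with $d(q,z_i)=\delta$ and $\rho(z_i)\to\rho(q)-\delta$. Then

$$d(y_j,z_i)\ge\rho(y_j)-\rho(z_i)\to2\delta\qquad(i,j\to\infty).$$

By (1.2), $\log_q y_j+\log_q z_i\to0$ as $i,j\to\infty$. So $(y_j)$ is a Cauchy sequence. Its limit $y$ satisfies $\rho\ge\rho(y)-d(\cdot,y)$, with equality at $q$. Lemma 1.3 gives a segment ending at $q$ with velocity $\delta^{-1}\log_q y$. It remains a segment when prolonged to $y$. ∎

LEMMA 1.5. *Let $Y$ be a $C^k$ submanifold of $M$, and let $\Phi:Y\times M\to\mathbb R$ be $C^k$ near $(y_0,q_0)$. Suppose that $\Phi(\cdot,q)\to\Phi(\cdot,q_0)$ uniformly as $q\to q_0$, and that for some $\kappa>0$,*

$$\Phi(y,q_0)\ge\Phi(y_0,q_0)+\kappa\,d(y,y_0)^2,\qquad y\in Y. \tag{1.5}$$

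*Then $q\mapsto\inf_Y\Phi(\cdot,q)$ is $C^k$ near $q_0$.*

*Proof.* In a chart of $Y$, the Hessian of $\Phi(\cdot,q_0)$ at $y_0$ is coercive, hence invertible. The implicit function theorem gives a $C^{k-1}$ family $y(q)$ of critical points, with $y(q_0)=y_0$.

There is a coordinate ball $B$ about $y_0$ on which $\Phi(\cdot,q)$ is convex for all $q$ near $q_0$. So $y(q)$ minimizes $\Phi(\cdot,q)$ on $B$. By (1.5) and uniform convergence, $\Phi(\cdot,q)>\Phi(y_0,q)$ outside $B$ when $q$ is close enough to $q_0$. The infimum is therefore $\Phi(y(q),q)$. Its derivative is $\partial_q\Phi(y(q),q)$, which is $C^{k-1}$. ∎

*Proof of Theorem 1.1.* Let $\gamma:[0,L]\to M$ be a segment and $0<t<L$. We first show that $\rho$ is $C^k$ near $\gamma(t)$.

Choose an integer $m$ so large that $\delta=t/m$ satisfies $\delta\le L-t$ and $3\delta<r$, where $r$ is a radius for Lemma 1.2 valid along $\gamma$. Put $x_i=\gamma(i\delta)$ for $0\le i\le m+1$. Define $u_i=\rho^2/i$ for $i\ge1$, and let $u_0$ be $0$ on $N$ and $+\infty$ elsewhere. For $i\ge0$ and $l\ge1$,

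$$u_{i+l}(q)=\inf_y\ \{u_i(y)+d(y,q)^2/l\}. \tag{1.6}$$

The inequality $\le$ follows from the triangle and Cauchy–Schwarz inequalities. For the reverse, take $y$ at the fraction $i/(i+l)$ of the length of an almost shortest path from $N$ to $q$.

Fix $0\le i<m$. This choice of $y$ shows that, for $l=1$ and $q$ near $x_{i+1}$, the infimum may be restricted to $Y=B(x_{i+1},2\delta)$, or to $Y=N\cap B(x_1,2\delta)$ if $i=0$. For $y\in Y$, formula (1.6) with $l=2$ gives

$$u_i(y)+\tfrac12d(y,x_{i+2})^2\ge(i+2)\delta^2.$$

Since $\log_{x_{i+1}}x_{i+2}=-\log_{x_{i+1}}x_i$, Lemma 1.2 and the bi-Lipschitz bound give

$$d(y,x_{i+1})^2+\delta^2-\tfrac12d(y,x_{i+2})^2\ge\kappa' d(y,x_i)^2$$

with $\kappa'>0$. Adding these inequalities,

$$u_i(y)+d(y,x_{i+1})^2\ge(i+1)\delta^2+\kappa' d(y,x_i)^2, \tag{1.7}$$

with equality at $y=x_i$.

Apply Lemma 1.5 to $\Phi(y,q)=u_i(y)+d(y,q)^2$. For $i=0$ it shows that $u_1$ is $C^k$ near $x_1$. For $i\ge1$ it shows that, if $u_i$ is $C^k$ near $x_i$, then $u_{i+1}$ is $C^k$ near $x_{i+1}$. By induction, $\rho$ is $C^k$ near $x_m=\gamma(t)$.

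Conversely, suppose that $\rho$ is differentiable on a closed ball $\bar B(q,\delta)$ disjoint from $N$. By Lemma 1.3 its gradient has norm $1$ there. For $0<\alpha<1$, the variational principle [9, Theorem 1.1 and (1.18)], applied to $-\rho$ on this ball, gives a point $y$ such that

$$\rho(y)\ge\rho(q)+\alpha\,d(q,y),\qquad \rho\le\rho(y)+\alpha\,d(\cdot,y)\ \text{ on }\bar B(q,\delta).$$

The second inequality excludes $d(q,y)<\delta$. Letting $\alpha\to1$ and using Lemma 1.4, we get $q\in U$. Thus $U$ is the interior of the set of differentiability in $M\setminus N$. In particular it is open.

A continuous function on an open subset of a Hilbert space has a subgradient in the sense of (1.3) at a dense set of points [6]. By Lemma 1.3, ends of segments are dense in $M\setminus N$, and hence so is $U$.

Finally, if a segment ends at $q\in U$ with velocity $v$, then $\langle\operatorname{grad}\rho(q),v\rangle=1$. This forces $v=\operatorname{grad}\rho(q)$ and determines the segment. ∎

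Taking for $N$ the diagonal of $M\times M$, for which $\rho(p,q)=d(p,q)/\sqrt2$, we see that $d$ is $C^k$ on an open dense set of pairs.

## 2. The Cut Locus

From now on $N=\{p\}$. Let $S$ be the unit sphere of $T_pM$. For $v\in S$, put $\gamma_v(t)=\exp_p tv$, and define the *cut time*

$$c(v)=\sup\{t\mid\rho(\gamma_v(t))=t\}\in(0,\infty].$$

Set

$$D=\{tv\mid v\in S,\ 0\le t<c(v)\},\qquad \operatorname{Cut}(p)=M\setminus\exp_pD.$$

Thus $\exp_pD=U\cup\{p\}$. By the uniqueness in Theorem 1.1, the cut locus consists of the points $\gamma_v(c(v))$ with $c(v)<\infty$, together with all points joined to $p$ by no minimal geodesic.

THEOREM 2.1. *The cut locus is closed and nowhere dense. The cut time is continuous, $D$ is open, and $\exp_p$ is a $C^{k-1}$ diffeomorphism of $D$ onto $M\setminus\operatorname{Cut}(p)$. If $c$ is finite everywhere, then $\operatorname{Cut}(p)$ is a strong deformation retract of $M\setminus\{p\}$.*

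*Proof.* The first assertion follows from Theorem 1.1, since $U\cup\{p\}$ contains a ball about $p$.

The condition $c(v)\ge t$ reads $\rho(\gamma_v(t))=t$, so $c$ is upper semicontinuous. Now let $0<t<c(v)$, and take $\epsilon>0$ small. On $[\epsilon,t]$, the curve $\gamma_v$ is an integral curve of the $C^1$ field $\operatorname{grad}\rho$ in the open set $U$. For $v'$ near $v$, the integral curve through $\gamma_{v'}(\epsilon)$ is therefore defined on the same interval. It is locally a piece of a segment, so it is the geodesic $\gamma_{v'}$. Hence $c(v')\ge t$. Thus $c$ is continuous and $D$ is open.

The inverse of $\exp_p|_D$ at $q$ is obtained by applying the geodesic flow at time $-1$ to $\frac12\operatorname{grad}\rho^2(q)$. It is $C^{k-1}$.

Suppose $c$ is finite. On $U$, define the continuous function $\tau(\gamma_v(t))=c(v)-t$. If $q_j\in U$ tends to $q\in\operatorname{Cut}(p)$, then $\tau(q_j)\to0$. Otherwise a subsequence of the corresponding segments could be prolonged by a fixed $\delta>0$, and Lemma 1.4 would give $q\in U$. It follows that the homotopy

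$$(q,s)\mapsto\exp_q\big(s\,\tau(q)\operatorname{grad}\rho(q)\big),\qquad 0\le s\le1,$$

extends continuously by the identity on $\operatorname{Cut}(p)$. ∎

For smooth metrics the cut time is much better than continuous.

THEOREM 2.2. *Suppose $k=\infty$ and $c(v_0)<\infty$. In a chart of $S$, the function $c$ is Lipschitz near $v_0$, and there is a constant $C$ such that*

$$c(v+h)+c(v-h)-2c(v)\le C|h|^2 \tag{2.1}$$

*for $v$ near $v_0$ and $h$ small.*

We shall read the cut time as the radius of a ball touching a level set of $\rho$. As in work on the inscribed radius of a hypersurface [1, 7], nearby competitors are handled by a normalized function of two points.

*Proof.* Put $c_0=c(v_0)$ and $q_0=\gamma_{v_0}(c_0)$. Choose $\delta<c_0/10$ so small that $B(q_0,10\delta)$ lies in a normal neighbourhood and $10\delta<r_0$. Set

$$a=c_0-\delta,\qquad \Sigma=\{y\in B(q_0,3\delta)\mid\rho(y)=a\}.$$

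Let $O$ be a neighbourhood of $(v_0,c_0)$, the product of a coordinate ball and an interval, on which $|t-c_0|$, $|c(v)-c_0|$ and $d(\gamma_v(t),q_0)$ are less than $\delta/4$. We shall shrink $O$ as needed. For $y\in\Sigma$, define on $O$

$$f_y(v,t)=d(\gamma_v(t),y)-(t-a).$$

The distance here lies between $3\delta/4$ and $4\delta$. So the first two derivatives of $f_y$ are bounded on $O$, uniformly in $y$. Moreover,

$$t\le c(v)\iff f_y(v,t)\ge0\ \text{ for all }y\in\Sigma. \tag{2.2}$$

The direct implication is the triangle inequality. For the converse, a path of length less than $t$ from $p$ to $\gamma_v(t)$ crosses $\Sigma$ at a point $y$ with $f_y(v,t)<0$.

We next estimate $\partial_tf_y$. Put $x=\gamma_v(t)$ and $r=d(x,y)$. By (1.1),

$$\partial_tf_y=-\tfrac12\theta^2,\qquad\text{where }\ \theta=|\dot\gamma_v(t)+r^{-1}\log_x y|.$$

The point $y'=\gamma_v(t-r)$ satisfies $d(y,y')\le C\theta$. Since $0<t-r<c(v)$, we have $\rho(y')=t-r$, and hence $|t-r-a|\le C\theta$. Therefore $d(y,\gamma_v(a))\le2C\theta$, which gives

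$$\partial_tf_y(v,t)\le-\kappa\,d(y,\gamma_v(a))^2 \tag{2.3}$$

for some $\kappa>0$.

By Theorem 2.1, for small $\eta$ the map $w\mapsto\gamma_w(a)$ is a bi-Lipschitz diffeomorphism of the ball $|w-v_0|<2\eta$ onto an open subset of $\Sigma$. Arrange that $|v-v_0|<\eta/2$ on $O$. Let $\mathcal F$ consist of the following functions on $O$:

(i) the functions $f_y$, where $y\in\Sigma$ is not of the form $\gamma_w(a)$ with $|w-v_0|<\eta/2$;

(ii) the functions $|h|^{-2}g(\cdot,\cdot,h)$, where $0<|h|<\eta$ and

$$g(v,t,h)=d\big(\gamma_v(t),\gamma_{v+h}(a)\big)-(t-a).$$

By (2.2), $t\le c(v)$ if and only if $f(v,t)\ge0$ for all $f\in\mathcal F$.

The function $g$ is smooth near $(v_0,c_0,0)$. For $\eta$ and $O$ small, its derivatives up to order four are bounded. It vanishes at $h=0$. So does $\partial_hg$, because $\dot\gamma_v(a)=\operatorname{grad}\rho$ is orthogonal to $\Sigma$. Thus

$$g(v,t,h)=\int_0^1(1-s)\,\partial_h^2g(v,t,sh)[h,h]\,ds.$$

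It follows that the first two derivatives of all $f\in\mathcal F$ are bounded by one constant.

Also, $\partial_tf\le-\kappa'$ for one constant $\kappa'>0$ and all $f\in\mathcal F$. In case (ii) this follows from (2.3) and the bi-Lipschitz bound. In case (i) it follows from (2.3), since for small $O$ the points $y$ stay a fixed distance away from $\gamma_v(a)$.

Take $v,v'$ close to $v_0$. By continuity of $c$, all the points used below lie in $O$. From $f(v,c(v))\ge0$ we get $f(v',c(v)-C|v-v'|)\ge0$ for all $f\in\mathcal F$. Hence $c(v')\ge c(v)-C|v-v'|$, and $c$ is Lipschitz.

Now put $\bar t=\frac12(c(v+h)+c(v-h))$. Each $f\in\mathcal F$ is nonnegative at the two points $(v\pm h,c(v\pm h))$, which are $O(|h|)$ apart. At their midpoint, $f(v,\bar t)\ge-C|h|^2$. Consequently $f(v,\bar t-C|h|^2/\kappa')\ge0$ for all $f\in\mathcal F$. This means $c(v)\ge\bar t-C|h|^2/\kappa'$, which is (2.1). ∎

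## 3. Conjugate Points

In this section and the next, $k=\infty$. A point $\exp_pv$ is *conjugate* to $p$ if the differential of $\exp_p$ at $v$ is not invertible. Let $Z$ be the closure of the set of conjugate points.

THEOREM 3.1. *The map $\exp_p:\exp_p^{-1}(M\setminus Z)\to M\setminus Z$ is a surjective covering. In particular, a point which lies on no geodesic from $p$ is a limit of points conjugate to $p$.*

*Proof.* The map is a local diffeomorphism. We show that smooth paths lift. Let $\sigma:[0,1]\to M\setminus Z$ be smooth, and let $v(s)$, $0\le s<b\le1$, be a partial lift. It suffices to prove that $v(s)$ converges as $s\to b$.

Let $w(s)\in T_{\sigma(s)}M$ be the velocity at $t=1$ of the geodesic $t\mapsto\exp_p tv(s)$. By Gauss's lemma, $\frac12\frac{d}{ds}|v|^2=\langle w,\sigma'\rangle$. So $|w|=|v|$ is bounded.

Choose a ball about $\sigma(b)$ which avoids $Z$ and on which the curvature tensor is bounded. There is $\delta\in(0,1)$ such that, for $s$ near $b$, the points $\exp_p tv(s)$ with $|t-1|\le\delta$ lie in this ball.

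Fix such an $s$. In a parallel frame along the geodesic, let $J$ be the operator solution of the Jacobi equation

$$\ddot J+RJ=0,\qquad J(0)=0,\qquad \dot J(0)=I.$$

For $|t-1|\le\delta$, the operator $J(t)$ is invertible and $\|R(t)\|\le K^2$, with $K>0$ independent of $s$. The Wronskian $J^*\dot J-\dot J^*J$ vanishes, so $T=\dot JJ^{-1}$ is self-adjoint. It satisfies $\dot T=-T^2-R$.

We use the classical Riccati argument of Hopf and Green [12]. For a fixed unit vector $e$, the function $\varphi=\langle Te,e\rangle$ satisfies

$$\dot\varphi\le K^2-\varphi^2\qquad\text{on }[1-\delta,1+\delta].$$

Comparison with the solutions $K\coth K(t-1\pm\delta)$ gives $|\varphi(1)|\le K\coth K\delta$. Hence $\|T(1)\|\le K\coth K\delta$.

The covariant derivative of $w$ along $\sigma$ is $T(1)\sigma'$, which is therefore bounded near $b$. In a chart, $w$ is then Lipschitz near $b$, so it converges in $TM$. Applying the geodesic flow at time $-1$, we see that $v(s)$ converges.

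Let now $B\subset M\setminus Z$ be a coordinate ball. Lifting its radii from a point over the centre gives a smooth section over $B$. The images of these sections are open, and they are disjoint by uniqueness of lifts. Lifting radii backwards shows that they exhaust $\exp_p^{-1}B$. There is at least one such section, because the range of $\exp_p$ is dense. ∎

## 4. Almost Geodesics

Let $q\in M$. By [9, Theorem 6.3], there are smooth paths $c_j:[0,1]\to M$ from $p$ to $q$, and vectors $x_j\in T_pM$, such that

$$\int_0^1|\dot c_j|^2\,dt\to d(p,q)^2,\qquad \int_0^1|\dot c_j-\tilde x_j|^2\,dt\to0. \tag{4.1}$$

Here $\tilde x_j$ is the parallel translate of $x_j$ along $c_j$. At the end of Section 6 of that paper, it is conjectured that

$$\exp_px_j\to q. \tag{4.2}$$

THEOREM 4.1. (a) *If $q\notin\operatorname{Cut}(p)$, every energy-minimizing sequence of paths from $p$ to $q$ converges in $H^1$ to the minimal geodesic, and (4.1) implies (4.2).*

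(b) *For every $q$, some sequence $(c_j,x_j)$ satisfies both (4.1) and (4.2).*

(c) *There are $M,p,q$ for which (4.1) does not imply (4.2).*

In particular, the energy satisfies condition (C) of Palais and Smale at its lowest level for an open dense set of endpoints.

*Proof.* (a) The case $q=p$ is immediate. Otherwise the minimal geodesic $\gamma$ from $p$ to $q$, of speed $L=d(p,q)$, remains minimal on some interval $[0,1+\eta]$. Prolong each path $c_j$ of a minimizing sequence by $\gamma$ on $[1,1+\eta]$.

Consider a fixed subdivision of $[0,1+\eta]$ into intervals of lengths $\tau_i$. Let $a_i$ be the distances between the successive values of $c_j$ at its points. Then

$$\sum a_i\ge(1+\eta)L,\qquad \sum a_i^2/\tau_i\le(1+\eta)L^2+o(1).$$

So $\sum(a_i-L\tau_i)^2/\tau_i\to0$. It follows that $d(c_j(t),c_j(t'))\to L|t-t'|$ for all $t,t'$, and that the energy of $c_j$ on any interval $I$ tends to $L^2|I|$.

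Suppose that $c_j\to\gamma$ at the times $t$ and $t+\delta$, where $\delta\le t$ is less than a constant depending only on $\gamma$. Lemma 1.2 gives

$$\log_{c_j(t)}c_j(t-\delta)+\log_{c_j(t)}c_j(t+\delta)\to0.$$

Hence $c_j(t-\delta)\to\gamma(t-\delta)$. Starting from $[1,1+\eta]$, we obtain convergence on all of $[0,1]$ in finitely many steps. It is uniform, since bounded energy implies equicontinuity.

In a chart, on a short interval, $\dot c_j$ now converges weakly to $\dot\gamma$ in $L^2$. The metric tensors along $c_j$ converge uniformly and the energies converge, so the convergence is strong.

The coefficients of the equation of parallel translation therefore converge in $L^1$, and the translation operators converge uniformly. The second condition in (4.1) then gives $x_j\to\dot\gamma(0)$, whence (4.2).

(b) Choose $q_j\to q$ outside the cut locus. Let $\gamma_j:[0,1]\to M$ be the minimal geodesic from $p$ to $q_j$, and put $x_j=\dot\gamma_j(0)$. Then (4.2) holds.

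For some fixed $\delta>0$ and all large $j$, the arc $\gamma_j([1-\delta,1])$ lies well inside a coordinate ball about $q$ on which the Christoffel symbols are bounded and Lipschitz. Define $c_j$ by adding $\chi(t)(q-q_j)$ to this arc, where $\chi$ is smooth, vanishes near $1-\delta$, and has $\chi(1)=1$. The covariant acceleration of $c_j$ tends to zero uniformly, and $\dot c_j(0)=x_j$. So $|\dot c_j-\tilde x_j|\to0$ uniformly. Since $|x_j|\to d(p,q)$, we obtain (4.1).

Part (c) is Example B below. ∎

## 5. Examples

### A. *A Metric with Lipschitz Derivative*

For a $C^{1,1}$ metric, a geodesic is still determined by its initial velocity. Nevertheless, the hypothesis $k\ge2$ of Theorem 1.1 cannot be weakened to this class.

PROPOSITION 5.1. *A separable Hilbert space carries a riemannian metric, uniformly equivalent to the flat one and with bounded Lipschitz derivative, such that the points lying on no geodesic from the origin are dense in an open half-space.*

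*Proof.* Let $H=L^2(0,1)$, and let $A$ be multiplication by the variable $s$. Put $h(r)=r/(1+r)$. For $w=(w_j)\in\ell^2(H)$, define

$$P(w)=1+\sum_{j\ge1}4^{-j}\,h\big(4^j\langle Aw_j,w_j\rangle\big). \tag{5.1}$$

Since $|Az|^2\le\langle Az,z\rangle$, the function $z\mapsto h(\langle Az,z\rangle)$ has bounded first and second derivatives. Hence (5.1) converges in $C^1$. The gradients of its terms act on orthogonal factors and have a common Lipschitz constant. So $\operatorname{grad}P$ is bounded and Lipschitz, and $1\le P\le2$.

Give $\mathbb R\times\ell^2(H)$ the metric

$$P(w)^{-1}dx^2+|dw|^2.$$

Fix $X>2\pi$, and choose $b>0$ so small that

$$X>2\pi\big(1+b^2(1+X^2)^2\big). \tag{5.2}$$

We claim that no geodesic joins the origin to $(X,w)$ if, for some $j$,

$$\tfrac12b(1-s)\le2^jw_j(s)\le b(1-s)\qquad\text{a.e.} \tag{5.3}$$

Such $w$ are dense in $\ell^2(H)$, since $j$ may be taken large. So the claim proves the proposition.

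Suppose that there is such a geodesic, parametrized by $[0,1]$. Its equations are

$$\dot x=\lambda P(w),\qquad \ddot w=-\tfrac12\lambda^2\operatorname{grad}P(w),$$

with $\lambda$ constant. Thus $X/2\le\lambda\le X$. The curve $z=2^jw_j$ satisfies

$$\ddot z=-m(t)Az,\qquad z(0)=0,\qquad m=\lambda^2\big(1+\langle Az,z\rangle\big)^{-2}. \tag{5.4}$$

Hence $z(t)(s)=y_s(t)\,\dot z(0)(s)$, where

$$\ddot y_s=-s\,m\,y_s,\qquad y_s(0)=0,\qquad \dot y_s(0)=1.$$

The function $s\mapsto y_s(1)$ is smooth. If it vanished at some $s_0<1$, then (5.3) would give $|\dot z(0)(s)|\ge\mathrm{const}/|s-s_0|$ near $s_0$. This is impossible for an element of $L^2$.

Now $y_0(t)=t$, and no $y_s$ has a double zero. By continuity in $s$, it follows that $y_s>0$ on $(0,1]$ for all $s<1$. Jacobi's criterion gives $s\int m\phi^2\le\int\dot\phi^2$ for $\phi\in H_0^1(0,1)$. Letting $s\to1$,

$$\int_0^1m\phi^2\,dt\le\int_0^1\dot\phi^2\,dt. \tag{5.5}$$

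Take $\phi(t)=y_s(t)/y_s(1)-t$. It solves $-\ddot\phi=sm(\phi+t)$. Multiplying by $\phi$ and using (5.5), we get

$$(1-s)\|\dot\phi\|_{L^2}^2\le\lambda^2\sup|\phi|\le\lambda^2\|\dot\phi\|_{L^2}.$$

So $\sup|\phi|\le X^2/(1-s)$. By (5.3),

$$|z(t)(s)|\le b(1-s)\,|\phi(t)+t|\le b(1+X^2).$$

Then (5.2) and (5.4) give $m>\pi^2$ on $[0,1]$. This contradicts (5.5) for $\phi=\sin\pi t$. ∎

If only the factor $j=1$ is kept, the metric is real-analytic, and the proof gives a short example of the phenomenon found by Atkin [2]. The omitted set is then nowhere dense, by Theorem 2.1. Yet it contains the set defined by $7\le X\le8$ and (5.3), with $b=10^{-3}$. This is a closed, centrally symmetric convex set with dense affine hull, so it is not Gaussian null [19]. The fact that cut loci have measure zero in finite dimension thus has no Gaussian counterpart.

### B. *Almost Geodesics with the Wrong Endpoint*

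Let $\Lambda\subset\ell^2$ be the discrete group of finitely supported integer sequences with sum zero. Let $M=\ell^2/\Lambda$, with its complete flat metric $g_0$. Put

$$p=[0],\qquad q=[e_1]=[e_2]=\cdots,\qquad o_j=[e_j/2].$$

For $g_0$, the distance from $p$ to $q$ is $1$. The points $o_j$ are at distance at least $1/2$ from $p$, from $q$, and from each other.

Let $B_j$ be the flat ball of radius $r_j=10^{-j}$ about $o_j$. Choose a smooth function $\mu\ge1$, equal to $1$ outside these balls and radial in each, whose integral along a radius of each ball exceeds $1$. The metric $\mu^2g_0$ is smooth and complete.

Let $\chi:[0,1]\to[0,1]$ be smooth, zero near the endpoints, and equal to $1$ on $[1/4,3/4]$. Define

$$c_j(t)=[\,te_j+2r_j\chi(t)e_{j+1}\,],\qquad x_j=e_j.$$

The path $c_j$ avoids all the closed balls $\bar B_i$. For $i\ne j$ this is seen from the $i$th coordinate. For $i=j$, use coordinate $j+1$ when $1/4\le t\le3/4$, and coordinate $j$ otherwise. So $c_j$ lies in the flat region, and

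$$\int_0^1|\dot c_j|^2\,dt-1=\int_0^1|\dot c_j-\tilde x_j|^2\,dt=4r_j^2\int_0^1\dot\chi^2\,dt\to0.$$

Thus $d(p,q)=1$ and (4.1) holds. The vector $x_j$ is both the initial velocity of $c_j$ and the mean of its velocities translated back to $p$. The latter is the choice made in [9].

The geodesic with initial velocity $x_j$ enters $B_j$ radially at time $\frac12-r_j$. It stays radial by symmetry, and has not reached the centre at time $1$. Hence $\exp_px_j\in B_j$, and $d(\exp_px_j,q)\ge2/5$ for all $j$.

## 6. Conclusion

The closest predecessor of Theorem 1.1 is Ekeland's theorem [10], which gives a residual set. Azagra and Ferrera [3] treat distances to closed sets by proximal calculus, and [4] surveys Hilbert manifolds. When $M$ is a Hilbert space, Stechkin [20] gives unique nearest points in an arbitrary closed set from a residual set of points; for closed $C^2$ submanifolds, Theorem 1.1 replaces "residual" by "open and dense". Maier [17] obtains minimal geodesics between all pairs of points after a conformal change of metric, whereas here the metric is fixed.

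In finite dimension, Theorem 2.1 is classical, and the description of the cut locus through nondifferentiability goes back to Bishop [5] and Wolter [21]. The usual proofs extract convergent subsequences of initial velocities. Lipschitz continuity of the cut time is due there to Itoh and Tanaka [14] and to Li and Nirenberg [16]. Castelpietra and Rifford [8] proved semiconcavity of the conjugate time. Figalli, Rifford and Villani [11] proved semiconvexity of $D$ for surfaces, under a convexity assumption on the focal locus. We know of no reference for Theorem 2.2 in general, even in finite dimension.

Covering theorems of Cartan–Hadamard type for Hilbert manifolds go back to McAlpin [18] and Grossman [13]. Theorem 3.1 allows conjugate points and makes no assumption on the curvature.
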